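# A Uniqueness Theorem for Soft Quality-Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) optimization needs a score that says how good a population is. The classical QD Score is computed on a grid and therefore depends on the coordinates chosen for the behavior space. Several grid-free replacements have been proposed, among them the Gaussian Soft QD Score. We prove that there is only one way to remove the dependence on coordinates while keeping the other basic properties of a grid. Consider any score that is monotone, submodular, invariant under rigid motions, and responds to an added free descriptor as a grid does. In every dimension, such a score equals the Soft QD Score on all populations of equal quality, and is within a factor $1+\ln N$ of it on all populations of size $N$. If it also ranks populations consistently across independent tasks, it *is* the Soft QD Score. No kernel, integral formula or continuity is assumed. Consequently, no archive meets these requirements, however its cells are shaped or randomized. In geometric terms, we obtain a Hadwiger-type characterization of the Wills functional on arbitrary finite sets.

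## 1 Introduction

Quality-diversity optimization searches for a population of solutions that perform well and behave differently (Mouret & Clune, 2015; Pugh et al., 2016). What this means in practice is decided by the score used to compare populations. The standard choice lays a grid over the behavior space and adds up the best quality found in each cell.

This choice depends on the axes. To illustrate, take a randomly shifted grid of cell width $w$ in $\mathbb R^d$ and a segment of length $t$. On average the segment meets $1+t/w$ cells if it is parallel to an axis, and $1+\sqrt d\,t/w$ cells if it is parallel to the main diagonal. When behaviors are high-dimensional learned embeddings, the axes are arbitrary and this discrepancy is large.

Grid-free alternatives include the continuous QD Score (Kent et al., 2022), the quality-weighted Vendi Score (Friedman & Dieng, 2023; Nguyen & Dieng, 2024) and the Soft QD Score of Hedayatian & Nikolaidis (2026). The last lets each solution illuminate the behavior space through a Gaussian kernel. Its authors show that it is monotone and submodular, and that it recovers a fine-grained QD Score as the bandwidth vanishes. However, many kernels have these properties, and the Gaussian was adopted as a standard smooth choice. It has remained unclear whether any grid-free score is the right one.

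We answer this question with a uniqueness theorem. We list structural properties of the grid score, add the one property it lacks, rotation invariance, and show that the Soft QD Score is the only solution.

Our contributions are threefold: 1. We characterize the Soft QD Score among all functions of populations, and derive its bandwidth from the cell width. 2. We show that four of our five axioms already determine a unique measure of pure diversity. 3. We prove that no archive satisfies these four axioms, so leaving tessellations behind is necessary for meeting them.

## 2 Background

**Populations.** We record a population as a finitely supported function $f:\mathbb R^d\to[0,\infty)$, where $f(b)$ is the best quality among its solutions with behavior $b$. Its *size* is the size of its support. We allow $d=0$, where the behavior space is a single point. We write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum, and $(f\otimes g)(b,b')=f(b)g(b')$.

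**Scores.** A *score* $Q$ assigns a nonnegative number to every population in every dimension, with $Q(0)=0$. For a nonnegative function $F$ of infinite support, $Q(F)$ denotes the supremum of $Q(F\mathbf 1_A)$ over finite sets $A$.

An *archive* is a partition $\mathcal A$ of $\mathbb R^d$, and its QD Score is $\sum_{c\in\mathcal A}\max_{b\in c}f(b)$. For a random archive we take the expectation. The Soft QD Score, normalized so that a single solution scores its quality, is

$$
S(f)=(2\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}\max_b f(b)\exp\Big(-\frac{\|y-b\|^2}{2\sigma^2}\Big)\,dy .
$$

We write $W(A)=S(\mathbf 1_A)$. For $\sigma=1/\sqrt{2\pi}$ this is the *Wills functional* $\int e^{-\pi\,\mathrm{dist}(y,A)^2}dy$. On a convex body it equals the sum of the intrinsic volumes (Wills, 1973; Hadwiger, 1975).

## 3 Characterizing the Soft QD Score

Fix a cell width $w>0$. We consider the following axioms.

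- **(A1) Monotonicity.** If $f\le g$, then $Q(f)\le Q(g)$.
- **(A2) Submodularity.** $Q(f\vee g)+Q(f\wedge g)\le Q(f)+Q(g)$.
- **(A3) Invariance.** $Q$ is unchanged by isometries of the behavior space.
- **(A4) Calibration.** In dimension $0$, a solution scores its quality. For every population $f$ and every $t\ge0$,
$$Q(f\otimes \mathbf 1_{[0,t]})=(1+t/w)\,Q(f).$$
- **(A5) Independence.** If $f,f'$ lie in the same space and $Q(f)\le Q(f')$, then $Q(f\otimes g)\le Q(f'\otimes g)$ for every population $g$.

Axiom (A4) describes an extra descriptor that every solution can set freely within an interval of length $t$. The attainable score is multiplied by the average number of cells that the interval meets. Axiom (A5) says that pairing two populations with the same solutions to an unrelated task does not reverse their ranking. The randomly shifted grid satisfies every axiom except (A3).

**Theorem 1.** *Let $\sigma=w/\sqrt{2\pi}$. The Soft QD Score $S$ satisfies (A1)–(A5). Conversely, let $Q$ be any score satisfying (A1)–(A4). Then the following hold in every dimension.*

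*(a) $Q(f)=S(f)$ whenever all solutions in $f$ have the same quality.*

*(b) For every population of size $N\ge1$,*
$$\frac{S(f)}{1+\ln N}\le Q(f)\le(1+\ln N)\,S(f).$$

*(c) If $Q$ also satisfies (A5), then $Q=S$.*

The proof, in Appendix B, reduces the theorem to the following statement about pure diversity. As before, the value of an infinite set is the supremum over its finite subsets.

**Theorem 2.** *Let $V$ be a monotone, submodular, isometry-invariant function on the finite subsets of $\mathbb R^d$, for all $d\ge0$, with $V(\emptyset)=0$ and $V(\mathbb R^0)=1$. Suppose that*
$$V(A\times[0,t])=(1+t/w)\,V(A)\qquad\text{for all finite }A\text{ and all }t\ge0 .$$
*Then $V=W$, with $\sigma=w/\sqrt{2\pi}$.*

A proof is provided in Appendix A. The hypotheses do not even specify the value of two distinct points. The conclusion gives the exact value of every finite configuration.

## 4 From the Axioms to the Gaussian Kernel

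The proof of Theorem 2 has four stages.

**Ellipsoids.** The calibration rule fixes the cost of stretching a ball along one axis. Averaging over directions bounds $V$ from above on balls, and adding segments bounds it from below. The two bounds meet on all ellipsoids.

**Introducing qualities.** A fixed point argument extends $V$ from sets to functions so that it is multiplicative against Gaussian functions. The extension is convex, so it has marginal values, which we call *prices*. Submodularity gives a comparison principle: a solution has a lower price when its competitors are stronger.

**Pairs.** This is the central step. We view two competing solutions in the plane, in two coordinate frames that differ by a tiny rotation. A steep slope in the second coordinate turns that rotation into an arbitrary change in their relative quality. Comparing the frames bounds how fast a price can change. Together with the calibration, this bound determines the value of every pair.

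**General populations.** Pairs determine all populations on a line, and hence all products of such populations. Comparison with products shows that the difference between the extension and $S$ is monotone. Every population lies between the empty one and a product, so the difference vanishes.

## 5 Consequences

**Archives cannot be repaired.** One might hope to remove the bias of a grid by rotating it at random or by using rounder cells.

**Corollary 3.** *There is no family of random archives, one in each dimension, whose expected QD Score satisfies (A3) and (A4).*

The proof is in Appendix B and places no restriction on the shape of the cells.

**The kernel and the bandwidth.** Every normalized, integrable, radially decreasing kernel gives a score satisfying (A1)–(A3). By Theorem 1, only the Gaussian score among these satisfies (A4). A grid of width $w$ corresponds to the bandwidth $\sigma=w/\sqrt{2\pi}$ in every dimension.

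**Diversity is rewarded automatically.** No axiom asks that the score increase when behaviors move apart. Yet Theorem 2 and the comparison theorem of Mourtada (2023) show that $V$ never decreases when all pairwise distances increase.

**None of (A2)–(A5) can be dropped.** Each score below differs from $S$ and satisfies all the axioms but one.

| Omitted axiom | Score |
|---|---|
| (A2) | $S$ applied to the least log-concave majorant of $f$ |
| (A3) | the QD Score of a randomly shifted grid |
| (A4) | $S(f^2)^{1/2}$ |
| (A5) | $\int_0^\infty W(\{f\ge s\})\,ds$ |

It is also not enough to calibrate on convex bodies. Take $w=1$ and draw $R$ with $\Pr(R>r)=e^{-\pi r^2}$. Cut space by isotropic Poisson hyperplanes with $2R$ crossings per unit length. Given $R$, a convex body $K$ meets on average $\sum_k \mathrm{vol}(B^k)R^k\,\mathcal V_k(K)$ cells, where $B^k$ is the unit ball and $\mathcal V_k$ is the $k$-th intrinsic volume (see Schneider & Weil, 2008). Since $\mathbb E[\mathrm{vol}(B^k)R^k]=1$, this invariant archive agrees with $W$ on every convex body. By Corollary 3, it does not agree with $W$ on all finite sets.

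## 6 Related work

Mironov & Prokhorenkova (2025) proposed axioms for diversity measures. Ban et al. (2026) showed that, on Euclidean inputs, a large family of kernel-envelope measures satisfies them. These results establish existence rather than uniqueness. Emmerich et al. (2026) single out the exponential kernel by additivity along a line, within the Solow–Polasky formula. Our theorems assume no formula.

The closest classical result is the theorem of Hadwiger (1957), which classifies continuous invariant valuations on convex bodies. It assumes an inclusion–exclusion identity and does not address finite sets. Theorem 2 assumes only the submodular inequality, and the hyperplane example shows that its conclusion does not follow from the convex case. Kampf (2009) studied additivity and submodularity among weighted parallel volumes, a class that contains $W$. Mourtada (2023) argued that $W$ is the appropriate extension of the Wills functional to nonconvex sets. To the best of our knowledge, no axiomatic characterization of that extension was known.

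Our proof draws on several earlier ideas. Tensor powers and concentration have been used to analyze multiplicative norms (Aubrun & Nechita, 2011) and graph parameters (Vrana, 2019). Combining a comparison principle with invariance follows Alvarez et al. (1993). The fixed point step is in the style of Kreĭn & Rutman (1948). The bound in Lemma 5 has the form familiar from Gaussian isoperimetry (Bakry & Ledoux, 1996), and our chaining of nearby pairs resembles group privacy in Gaussian differential privacy (Dong et al., 2022).

## 7 Conclusion

We showed that the Soft QD Score is the unique coordinate-free counterpart of the grid QD Score, in the sense of (A1)–(A5). Its kernel and its bandwidth both follow from the axioms.

The result has limitations. It uses the axioms in all dimensions at once, and it treats unbounded Euclidean behavior spaces. Axiom (A4) is a modeling decision, and it would be interesting to classify the scores that remain without it. We also do not know whether the factor $1+\ln N$ is tight. Finally, the theorem identifies the objective and says nothing about how to maximize it.

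## References

- L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel. Axioms and fundamental equations of image processing. *Arch. Ration. Mech. Anal.*, 1993.
- G. Aubrun, I. Nechita. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Math.*, 2011.
- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- D. Ban, Y. Roh, J. Shun, V. Lakshman. Geometric kernel diversity: an axiomatic diversity measure in Euclidean space. arXiv:2610.19570, 2026.
- G. Choquet. Theory of capacities. *Ann. Inst. Fourier*, 1954.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- M. Emmerich, M. Nezhadmoghaddam, J. G. Falcón Cardona. Exact uniform L1 spacing for Solow–Polasky diversity on lines and ordered Pareto fronts. arXiv:2605.21922, 2026.
- D. Friedman, A. B. Dieng. The Vendi Score. *TMLR*, 2023.
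- H. Hadwiger. *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*. Springer, 1957.
- H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 1975.
- S. Hedayatian, S. Nikolaidis. Soft quality-diversity optimization. *ICLR*, 2026. arXiv:2512.00810.
- J. Kampf. On weighted parallel volumes. *Beitr. Algebra Geom.*, 2009.
- P. Kent, J. Branke, A. Gaier, J.-B. Mouret. A discretization-free metric for assessing quality diversity algorithms. *GECCO Companion*, 2022.
- M. G. Kreĭn, M. A. Rutman. Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk*, 1948.
- M. Mironov, L. Prokhorenkova. Measuring diversity: axioms and challenges. *ICML*, 2025.
- J.-B. Mouret, J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- Q. Nguyen, A. B. Dieng. Quality-weighted Vendi Scores and their application to diverse experimental design. *ICML*, 2024.
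- J. Pugh, L. Soros, K. Stanley. Quality diversity: a new frontier for evolutionary computation. *Front. Robot. AI*, 2016.
- W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
- R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.
- P. Vrana. Probabilistic refinement of the asymptotic spectrum of graphs. arXiv:1903.01857, 2019.
- J. M. Wills. Zur Gitterpunktanzahl konvexer Mengen. *Elem. Math.*, 1973.

## A Proof of Theorem 2

Rescale so that $\sigma=1$. Let $\gamma$ and $\Gamma$ be the standard normal density and distribution function, and put $\kappa=1/w=\gamma(0)$. We write $\gamma_d$ for the standard Gaussian density or measure on $\mathbb R^d$. Let $\mathcal F$ be the class of nonnegative functions, on any $\mathbb R^d$, that are bounded by $Me^{-\epsilon|x|^2}$ for some $M,\epsilon>0$.

For a monotone submodular $\Psi$, define the *overlap*
$$J(F,G)=\Psi(F)+\Psi(G)-\Psi(F\vee G).$$
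Submodularity implies that $J$ is nondecreasing in each argument and that $J(F,G)\ge\Psi(F\wedge G)$. We use the same notation for sets.

The extension of $V$ to bounded sets keeps all the hypotheses of Theorem 2. It is finite, because a cube of side $t$ has value $(1+\kappa t)^d$. Its Choquet integral is
$$C(F)=\int_0^\infty V(\{F\ge s\})\,ds,\qquad F\in\mathcal F .$$
On a finite ground set, the Choquet integral of a monotone submodular function is convex and positively homogeneous (Choquet, 1954). Since $C(F)=\sup_{A\text{ finite}}C(F\mathbf 1_A)$, the functional $C$ is sublinear on $\mathcal F$ and satisfies Jensen's inequality. It is also monotone, submodular and invariant.

### A.1 Ellipsoids

**Lemma 1.** *For every bounded set $A$ and every solid ellipsoid $E$, we have $V(A\times E)=V(A)W(E)$.*

*Proof.* For nonempty $A$, the function $B\mapsto V(A\times B)/V(A)$ satisfies the hypotheses of Theorem 2. It therefore suffices to prove $V(E)=W(E)$.

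**Upper bound on balls.** Let $\omega_n(r)=V(rB^n)$. Cut $rB^n$ into closed halves $B^\pm$ along the disc $D$ orthogonal to a unit vector $u$. Then
$$J(B^-,B^+)\le J(D\times[-r,0],\,D\times[0,r])=V(D).$$
The set $rB^n+[-t,t]u$ consists of two such halves and a cylinder, glued along two copies of $D$. Hence
$$
V(rB^n+[-t,t]u)\le V(B^-)+V(B^+)+(2\kappa t-1)V(D)\le\omega_n(r)+2\kappa t\,\omega_{n-1}(r).\tag{1}
$$

Let $\eta\ge0$ be smooth with compact support in $(0,\infty)$. Put $\rho(r)=\int_r^\infty\eta$ and $F_{u}(x)=\max_{|s|\le t}\rho(|x+su|)$. Take $u$ uniform on the sphere and let $c_n=\mathbb E|u_1|$. Taylor expansion gives
$$\mathbb E F_u(x)=\rho(|x|-c_nt)+O(t^2),$$
uniformly in $x$, and both sides vanish outside a fixed ball. The level sets of $F_u$ are the sets in (1). Jensen's inequality for $C$ thus yields
$$
\int\omega_n(r+c_nt)\,\eta(r)\,dr\le\int(\omega_n+2\kappa t\,\omega_{n-1})\,\eta\,dr+O(t^2).
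$$
So $c_n\omega_n'\le2\kappa\,\omega_{n-1}$ in the sense of distributions. Also $\omega_n$ is nondecreasing, and $\omega_n(0+)=1$ by comparison with cubes.

For $W$ the same relation is an equality. Indeed, with $v(y)=\kappa^ne^{-(|y|-r)_+^2/2}$,
$$c_n\tfrac{d}{dr}W(rB^n)=c_n\!\int|\nabla v|=\int|\partial_1v|=2\kappa\,W(rB^{n-1}).$$
Induction on $n$ gives $V(rB^n)\le W(rB^n)$.

**Adding segments.** Let $K$ be compact and convex, let $K'$ be its projection onto $u^\perp$, and put $K_t=K+[0,t]u$. The set $K_{mt}$ is a union of $m$ translates of $K_t$, with consecutive ones sharing a translate of $K$. For large $m$ it contains a cylinder over $K'$ of height $mt-\operatorname{diam}K$. Therefore
$$\kappa(mt-\operatorname{diam}K)\,V(K')\le V(K)+m\big(V(K_t)-V(K)\big).$$
Letting $m\to\infty$ gives $V(K_t)\ge V(K)+\kappa tV(K')$.

For $W$ this is an equality. Its integrand is unimodal on each line parallel to $u$, and passing to $K_t$ inserts a plateau of length $t$ at the maximum. So $\Delta=V-W$ satisfies
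$$\Delta(K_t)\ge\Delta(K)+\kappa t\,\Delta(K').\tag{2}$$

Recall that a *zonoid* is a limit of finite Minkowski sums of segments. We claim that $\Delta(K+Z)\ge\Delta(K)$ for all zonoids $K,Z\subset\mathbb R^n$, and in particular that $\Delta(Z)\ge0$. By induction on $n$ we have $\Delta(K')\ge0$ in (2), which proves the claim when $Z$ is a finite sum of segments. Any zonoid is a limit of such sums contained in it. Since $V$ is monotone and $W$ is continuous, the claim follows.

**Conclusion.** The support function of a centered ellipsoid $E=TB^n$ is $x\mapsto c_n^{-1}\mathbb E|\langle Tu,x\rangle|$. It can thus be written as $\int_{S^{n-1}}|\langle u,x\rangle|\,\beta(u)\,du$ with $\beta\ge0$ bounded. For a ball, $\beta$ is a constant proportional to the radius. Hence $E$ is a zonoid, and for large $R$ we have $RB^n=E+Z$ with $Z$ a zonoid. This gives $0\le\Delta(E)\le\Delta(RB^n)\le0$. ∎

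### A.2 Introducing qualities

Let $g_h(x)=e^{-hx^2/2}$ on $\mathbb R$. Direct computation gives $S(g_h)=s_h$, where $s_h=\sqrt{1+1/h}$.

Call $\Psi:\mathcal F\to[0,\infty)$ *admissible* if it is monotone, sublinear, submodular and invariant, equals $1$ on the constant $1$ in dimension $0$, and satisfies $\Psi(F\otimes\mathbf 1_{[0,t]})=(1+\kappa t)\Psi(F)$. Call it *regular* if, in addition,
$$\Psi(F\otimes g_h)=s_h\Psi(F)\qquad\text{for all }F\in\mathcal F\text{ and }h>0.\tag{3}$$
The functional $S$ is regular. Every admissible $\Psi$ has negligible tails: if $F\le Me^{-\epsilon|x|^2}$, then
$$\Psi(F\mathbf 1_{|x|>R})\le Me^{-\epsilon R^2/2}\,\Psi(e^{-\epsilon|x|^2/2})\to0\quad\text{as }R\to\infty.\tag{4}$$

**Lemma 2.** *There is a regular $\Psi$ with $\Psi(\mathbf 1_A)=V(A)$ for all bounded $A$.*

*Proof.* Let $\mathcal K$ be the set of admissible $\Psi$ such that

- $\Psi(\mathbf 1_A\otimes G)=V(A)\Psi(G)$ for all bounded $A$ and all finite, possibly empty, products $G=g_{h_1}\otimes\dots\otimes g_{h_k}$;
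- $\Psi(F\otimes g_h)\le(1+\kappa\int g_h)\,\Psi(F)$ for all $F$ and $h$.

The Choquet integral lies in $\mathcal K$. The first condition holds by Lemma 1, since the level sets of $G$ are ellipsoids. The second holds by Jensen's inequality applied to $g_h=\int_0^1\mathbf 1_{\{g_h\ge s\}}ds$.

The set $\mathcal K$ is convex and closed under pointwise limits, and it is pointwise bounded by the second condition. It is therefore compact in the product topology. The map
$$T_h\Psi=\Psi(\,\cdot\otimes g_h)/\Psi(g_h)$$
sends $\mathcal K$ to itself, and it is continuous because $\Psi(g_h)\ge1$. By the Schauder–Tychonoff theorem it has a fixed point. Any fixed point satisfies $\Psi(F\otimes g_h)=\lambda\Psi(F)$ for some $\lambda$.

We show that $\lambda=s_h$. Let $\Psi_1,\Psi_2$ be $\Psi$ and $S$, in either order. Both agree with $W$ on balls. For $h_2<h_1$, sublinearity and (4) give
$$
\Psi_1(g_{h_1}^{\otimes n})\le\sum_{j\ge1}e^{-h_1(j-1)/2}\,W(\sqrt jB^n)\le\Psi_2(g_{h_2}^{\otimes n})\sum_{j\ge1}e^{-h_1(j-1)/2+h_2j/2}.
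$$
The last sum is finite and independent of $n$. Taking $n$-th roots gives $\lambda\le s_{h'}$ for $h'<h$ and $\lambda\ge s_{h'}$ for $h'>h$. Thus $\lambda=s_h$.

The members of $\mathcal K$ that satisfy (3) for a given finite set of values of $h$ form a compact convex set, which every $T_h$ preserves. By induction, the fixed point argument shows that each such set is nonempty. Compactness gives a member satisfying (3) for all $h$. ∎

It remains to prove that **every regular $\Psi$ equals $S$ on populations**. Fix a regular $\Psi$ for the rest of this appendix.

### A.3 Prices

A *price* of a continuous $F\in\mathcal F$ is a Radon measure $\mu\ge0$ such that $\int H\,d\mu\le\Psi(H)$ for all continuous $H\in\mathcal F$, with equality at $H=F$. Prices exist. To see this, apply the Hahn–Banach theorem to the sublinear functional $H\mapsto\Psi(H_+)$, and then the Riesz representation theorem together with (4).

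A price of a population $f$ is defined in the same way, with $\mu$ and $H$ supported on the support of $f$. Prices move with isometries and do not change when the function is multiplied by a positive constant.

Let $\mu,\nu$ be prices of $F,G$. Assume that both functions are continuous, or that both are populations with $\operatorname{supp}F\subset\operatorname{supp}G$. For $c>0$, submodularity gives
$$
\int(cF-G)_+\,d\nu\le\Psi(cF\vee G)-\Psi(G)\le\Psi(cF)-\Psi(cF\wedge G)\le\int(cF-G)_+\,d\mu.\tag{5}
$$

Define the lower density
$$\underline D\mu(x)=\liminf_{r\to0}\frac{\int(r^2-|y-x|^2)_+\,d\mu(y)}{\int(r^2-|y|^2)_+\,dy}.$$
The kernel is a mixture of indicators of balls. So $\underline D\mu$ equals the density of $\mu$ almost everywhere, and is infinite almost everywhere with respect to the singular part of $\mu$ (Rudin, 1987, Chapter 7).

**Lemma 3 (Comparison).** *Let $F,G\in\mathcal F$ be positive and continuous, with prices $\mu,\nu$, and let $\epsilon,\eta>0$. Suppose that $F/G=e^{-\epsilon|x|^2}$ near $0$ and that $F/G\le\max(e^{-\epsilon|x|^2},e^{-\eta})$ everywhere. Then $\underline D\mu(0)\ge\underline D\nu(0)$.*

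*Proof.* Take $c=e^{\epsilon r^2}$ in (5). As $r\to0$, we have $(cF-G)_+=(1+o(1))\,\epsilon\,G(0)\,(r^2-|x|^2)_+$, with $o(1)$ uniform in $x$. ∎

**Lemma 4 (Gaussian prices).** *Let $\mu_h=(1+h)\gamma(hx)\,dx$. Every positive continuous $F\in\mathcal F$ has a price $\mu$ such that $\mu\otimes\mu_h$ is a price of $F\otimes g_h$.*

*Proof.* Take a price of $F\otimes g_h^{\otimes n}$ and average it over orthogonal maps of the last $n$ coordinates. Multiply it by $F\otimes g_h^{\otimes n}$ and normalize, obtaining the law of a random pair $(X,Y)$.

Testing the price on $F\otimes g_{h-\theta}^{\otimes n}$ gives
$$\mathbb E\,e^{\theta|Y|^2/2}\le(s_{h-\theta}/s_h)^n\qquad(\theta<h).$$
By Chernoff's bound, $|Y|^2/n$ converges in probability to $\tau^2=-2\frac{d}{dh}\ln s_h=\frac1{h(1+h)}$. Testing on $H\otimes g_h^{\otimes(n-1)}$ gives
$$
\mathbb E\,\frac{H(X,Y_1)}{F(X)g_h(Y_1)}\le\frac{\Psi(H)}{\Psi(F)\,s_h}\tag{6}
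$$
for every continuous $H\in\mathcal F$. By (4) and (6), the laws of $X$ are tight.

The direction of $Y$ is uniform and independent of $(X,|Y|)$. So along a subsequence $(X,Y_1)$ converges in law to $P\otimes\mathcal N(0,\tau^2)$ for some $P$. Inequality (6) passes to the limit. Hence the product of $\mu=\Psi(F)P/F$ and $s_h\,\mathcal N(0,\tau^2)/g_h=\mu_h$ is a price of $F\otimes g_h$. Testing it on functions $H\otimes g_h$ shows that $\mu$ is a price of $F$. ∎

The case of dimension $0$ shows that $\mu_h$ is a price of $g_h$. After translation, $e^{px-hx^2/2}$ has a price whose density at $0$ is $(1+h)\gamma(p)$.

### A.4 Pairs

Fix $\delta>0$ and let $\psi(s)=\Psi(s\mathbf 1_{\{0\}}+\mathbf 1_{\{\delta\}})$ on the line. This function is convex, nondecreasing and $1$-Lipschitz. It satisfies $\psi(0)=1$ and $\psi(1)\le1+\kappa\delta$, and reflection gives $\psi(s)=s\,\psi(1/s)$. Put
$$\xi(t)=\psi'(e^{-t\delta}),$$
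which is defined outside a countable set.

**Lemma 5.** *If $\xi(t')=\Gamma(a)$ with $a\in[-\infty,\infty]$, then $\xi(t)\ge\Gamma(a-|t-t'|)$ wherever $\xi(t)$ is defined.*

*Proof.* **Smoothing the pair.** Let $G_0=g_h$, $G_1=e^{t\delta}g_h(\cdot-\delta)$ and $F_{h,t}=G_0\vee G_1$. Let $\mu_{h,t}$ be the price of $F_{h,t}$ given by Lemma 4. We have $G_0>G_1$ at $z/h$ exactly when $z+t<h\delta/2$.

At such a point, compare $F_{h,t}$ with the tangent Gaussian of curvature $h''>h$, which lies below it. Lemma 3, followed by $h''\downarrow h$, gives $\underline D\mu_{h,t}(z/h)\le(1+h)\gamma(z)$. So $\mu_{h,t}$ is absolutely continuous on $\{G_0>G_1\}$. Write its density at $z/h$ as
$$(1+h)\,\gamma(z)\,\pi_{h,t}(z),\qquad 0\le\pi_{h,t}\le1,$$
and set $\pi_{h,t}(z)=0$ for $z+t\ge h\delta/2$.

Let $a_h=\int_{G_0>G_1}G_0\,d\mu_{h,t}$. As $h\to\infty$, we have $a_h=\int\pi_{h,t}\gamma+o(1)$. The price inequality gives
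$$\Psi(sG_0\vee G_1)\ge\Psi(G_0\vee G_1)+(s-1)a_h\qquad(s>0).$$
By submodularity, shrinking both Gaussians to their peaks lowers the left side by at most $(s+e^{t\delta})(s_h-1)$. So the left side tends to $e^{t\delta}\psi(se^{-t\delta})$, and therefore
$$\int\pi_{h,t}\,\gamma\to\xi(t)\qquad(h\to\infty).\tag{7}$$

**Rotating the frame.** Let $h>1$ and $h'=h-1$. Let $z,z'$ be Lebesgue points of $\pi_{h,t},\pi_{h',t'}$ with $z+t<z'+t'$. We claim that
$$(1+h)^2\,\pi_{h,t}(z)\ge(1+h')^2\,\pi_{h',t'}(z').\tag{8}$$
We may assume $z'+t'<h'\delta/2$, since otherwise the right side is zero.

Choose linearly independent unit vectors $e,e'\in\mathbb R^2$ so close that
$$\eta:=(z'+t'-z-t)\delta-\tfrac12hh'\delta^2|e-e'|^2>0 .$$
Choose $p\in\mathbb R^2$ with $p\cdot e=-z$ and $p\cdot e'=-z'$. Define
$$
\begin{aligned}
F(x)&=e^{p\cdot x}\max\big\{e^{-h|x|^2/2},\ e^{(z+t)\delta-h|x-\delta e|^2/2}\big\},\\
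G(x)&=e^{p\cdot x}\max\big\{e^{-h'|x|^2/2},\ e^{(z'+t')\delta-h'|x-\delta e'|^2/2}\big\}.
\end{aligned}
$$
In the orthonormal frame $(e,e^\perp)$, the function $F$ is a constant multiple of
$$F_{h,t}(z/h+x_1)\;e^{p_\perp x_2-hx_2^2/2},\qquad p_\perp=p\cdot e^\perp .$$
By Lemma 4 it has a price whose lower density at $0$ is
$$(1+h)\gamma(z)\pi_{h,t}(z)\cdot(1+h)\gamma(p_\perp)=(1+h)^2\gamma_2(p)\,\pi_{h,t}(z).$$
Using the frame of $e'$ instead, $G$ has a price whose lower density at $0$ is $(1+h')^2\gamma_2(p)\,\pi_{h',t'}(z')$. The factor $\gamma_2(p)$ is the same in both.

Near $0$ the first term of each maximum dominates, so $F/G=e^{-|x|^2/2}$ there. Moreover,
$$\max_x\big(h'|x-\delta e'|^2-h|x-\delta e|^2\big)=hh'\delta^2|e-e'|^2,$$
so $F/G\le\max(e^{-|x|^2/2},e^{-\eta})$ everywhere. Lemma 3 now gives (8).

**Integrating.** Fix $\theta>t-t'$ and apply (8) with $z'=z+\theta$. By the Neyman–Pearson lemma, if $0\le\pi\le1$ and $\int\pi\gamma=\Gamma(a)$, then $\int\pi(z+\theta)\gamma(z)\,dz\ge\Gamma(a-|\theta|)$. Integrate (8) against $\gamma$, let $h\to\infty$ using (7), and let $\theta\downarrow t-t'$. ∎

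A *tie curve* is a function $U(x)=c/\gamma(y-x)$ with $c>0$ and $y\in\mathbb R$. Solutions on it all illuminate $y$ equally. For $x<x'$,
$$S(U\mathbf 1_{\{x,x'\}})=U(x)\,\Gamma(y-x)+U(x')\,\Gamma(x'-y).$$
For $x_0<\dots<x_k$, monotonicity and submodularity give
$$
\Psi(U\mathbf 1_{\{x_0,x_k\}})\le\Psi(U\mathbf 1_{\{x_0,\dots,x_k\}})\le\sum_{j=1}^k\Psi(U\mathbf 1_{\{x_{j-1},x_j\}})-\sum_{j=1}^{k-1}U(x_j).\tag{9}
$$
For $\Psi=S$ the right side telescopes to the left side, so both inequalities are equalities.

**Lemma 6.** *$\Psi=S$ on populations of size two on the line.*

*Proof.* Write $\psi(1)=2\Gamma(a)$ with $a\in[0,\infty]$. Convexity and $\psi(s)=s\psi(1/s)$ imply $\psi'(1+)\ge\psi(1)/2$. Lemma 5 with $t'\uparrow0$ then gives $\xi(t)\ge\Gamma(a-t)$ for almost all $t>0$. Hence, for $0\le t\le\infty$,
$$
\psi(e^{-t\delta})\le2\Gamma(a)-\int_0^t\delta e^{-u\delta}\,\Gamma(a-u)\,du.\tag{10}
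$$
The corresponding function $\psi_S$ for $S$ has $\xi(t)=\Gamma(\delta/2-t)$. It satisfies (10) with equality and with $a=\delta/2$.

We first show that $a\ge\delta/2$. We may assume that $a$ is finite. Take $t=\infty$ in (10) and integrate by parts:
$$
\int_0^\infty e^{-u\delta}\gamma(u-a)\,du\ \ge\ 1-\Gamma(a)=\int_0^\infty e^{-2au}\gamma(u-a)\,du .
$$
This forces $2a\ge\delta$.

Now (10) gives, for $0\le s\le1$,
$$\psi(s)-\psi_S(s)\le\psi(1)-2\Gamma(\delta/2)\le1+\kappa\delta-2\Gamma(\delta/2)\le\delta^3 .$$
This holds for every $\delta$. So $\Psi\le S+\delta^3$ on any pair at distance $\delta$ with qualities at most $1$.

Apply this bound in (9), with $x_j=j\delta/k$ and the tie curve with $U(0)=U(\delta)=1$. That curve is at most $1$ on $[0,\delta]$. We obtain $\psi(1)\le2\Gamma(\delta/2)+k(\delta/k)^3$ for every $k$, and so $a=\delta/2$.

Thus (10) is an equality at $t=\infty$. This forces $\xi(t)=\Gamma(\delta/2-t)$ for almost all $t>0$, so $\psi=\psi_S$ on $[0,1]$. Homogeneity and invariance cover all pairs. ∎

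### A.5 Lines and products

**Lemma 7.** *For every $F\in\mathcal F$ and every population $f$ on the line, $\Psi(F\otimes f)=\Psi(F)S(f)$.*

*Proof.* For $F\neq0$ the functional $\Psi(F\otimes\cdot)/\Psi(F)$ is regular, so it suffices to prove $\Psi(f)=S(f)$. By Lemma 6 and (9), this holds for populations that lie on a tie curve. For general $f$ we use induction on the size, which we may assume is at least three.

Suppose that some support point $b$ other than the two endpoints maximizes $x\mapsto f(x)\gamma(y-x)$ for some $y$. Then $f\le u$, where $u$ is a tie curve restricted to the support of $f$, with $u(b)=f(b)$. Writing $f_{\le b}$ and $f_{\ge b}$ for the restrictions to the two sides,
$$f(b)\le J(f_{\le b},f_{\ge b})\le J(u_{\le b},u_{\ge b})=f(b).$$
So $\Psi(f)=\Psi(f_{\le b})+\Psi(f_{\ge b})-f(b)$. The same identity holds for $S$, and the induction hypothesis applies.

Otherwise, for every $y$ the maximum is attained at an endpoint. Choose the $y$ at which the two endpoints tie. Then $f$ lies below a tie curve through both endpoints. By monotonicity and equality in (9), both $\Psi(f)$ and $S(f)$ equal the value of the endpoint pair. ∎

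In particular, $\Psi=S$ on products of populations on the line.

The *cell* of $b$ in a population $f$ is the set of $y$ at which $b$ uniquely maximizes $x\mapsto f(x)\gamma_d(y-x)$. Ties have measure zero. So $S$ is differentiable in the positive qualities, and $\partial S/\partial f(b)$ is the mass of this cell under $\mathcal N(b,I)$.

**Lemma 8.** *Let $f_1,\dots,f_d$ be nonzero populations on the line, and let $\nu_j(\{b\})=\partial S/\partial f_j(b)$. Then $\nu_1\otimes\dots\otimes\nu_d$ is a price of $f=f_1\otimes\dots\otimes f_d$.*

*Proof.* Take a price of $f_1^{\otimes n}\otimes\dots\otimes f_d^{\otimes n}$ and average it over permutations within each of the $d$ blocks. Weight it by this function and normalize, obtaining a random array $(X_{ji})$. For any function $u$ on the support of $f_j$, Lemma 7 gives
$$\mathbb E\exp\Big(\theta\sum_{i=1}^nu(X_{ji})\Big)\le\big(S(f_je^{\theta u})/S(f_j)\big)^n .$$
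By Chernoff's bound, the empirical distribution of block $j$ converges in probability to $P_j=f_j\nu_j/S(f_j)$.

By symmetry, the law of $X=(X_{11},\dots,X_{d1})$ is the expected product of these empirical distributions. It therefore converges to $P_1\otimes\dots\otimes P_d$. Now test the price on the function that uses $H$ in these $d$ coordinates and keeps all the other factors. Lemma 7 gives $\mathbb E[H(X)/f(X)]\le\Psi(H)/S(f)$. Letting $n\to\infty$ proves the lemma. ∎

### A.6 General populations

**Lemma 9.** *Let $f$ be a population in $\mathbb R^d$ with $f(b)>0$. If $\partial\Psi/\partial f(b)$ exists, it is at least $\partial S/\partial f(b)$.*

*Proof.* We may assume that $b=0$ and $f(0)=1$. After a rotation, the other support points $b_l$ have no zero coordinate. Let $f'$ be $f$ with the origin removed. We have $\partial S/\partial f(0)=\gamma_d(\Omega)$, where $\Omega$ is the open cell
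$$\Omega=\{y:\ \ln f(b_l)<|b_l|^2/2-y\cdot b_l\ \text{ for all }l\}.$$

We split the solution at the origin into a small cloud. Fix an integer $m\ge1$ and let $Z=\{k/m:\ |k|\le m^2\}$. For small $\epsilon>0$, let $u$ be the population on $\epsilon Z$ with $u(\epsilon z)=e^{-\epsilon z^2/2}$. Put $G=u^{\otimes d}$, and let $\mu$ be a price of $F=G\vee f'$.

Call $z\in Z^d$ *good* if $z+[-1/m,1/m]^d\subset\Omega$. For a good $z$, define
$$c_{lj}=\exp\big(b_{lj}^2/2-z_jb_{lj}-|b_{lj}|/m\big).$$
Goodness gives $\prod_jc_{lj}>f(b_l)$. Let $H_j$ be obtained from $u\vee\bigvee_lc_{lj}\mathbf 1_{\{b_{lj}\}}$ by multiplying every quality except the one at $\epsilon z_j$ by $e^{\epsilon^2}$.

Then $H=H_1\otimes\dots\otimes H_d$ equals $F$ at $\epsilon z$ and strictly exceeds $F$ on the rest of the support of $F$. Inequality (5) with $c$ slightly above $1$, together with Lemma 8, gives
$$\mu(\{\epsilon z\})\ge\prod_{j=1}^d\frac{\partial S}{\partial H_j(\epsilon z_j)} .$$

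To find the cell of $\epsilon z_j$ in $H_j$, fix $y$ with $|y-z_j|<1/(2m)$ and compare the values of $\ln H_j(x)+xy-x^2/2$.

- At $x=\epsilon z'$ the value is $\epsilon(z'y-z'^2/2)+O(\epsilon^2)$. Its leading term is uniquely maximized over $Z$ at $z'=z_j$.
- At a point $x=b_{lj}$ the value is at most $-|b_{lj}|/(2m)+\epsilon^2$.

So $y$ lies in the cell of $\epsilon z_j$ for all small $\epsilon$. It follows that
$$\liminf_{\epsilon\to0}\int G\,d\mu\ \ge\sum_{z\text{ good}}\gamma_d\big(z+[-\tfrac1{2m},\tfrac1{2m}]^d\big).\tag{11}$$

The number $\int G\,d\mu$ is a subgradient of $s\mapsto\Psi(sG\vee f')$ at $s=1$. Since $\mathbf 1_{\{0\}}\le G\le\mathbf 1_{[-\epsilon m,\epsilon m]^d}$, we have $\Psi(G)\to1$. By submodularity, these convex functions converge to $s\mapsto\Psi(s\mathbf 1_{\{0\}}\vee f')$. So the left side of (11) equals $\partial\Psi/\partial f(0)$. The right side tends to $\gamma_d(\Omega)$ as $m\to\infty$. ∎

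*Proof of Theorem 2.* Both $\Psi$ and $S$ are Lipschitz in each quality. By Lemma 9, $\Psi-S$ is therefore nondecreasing on populations. Any population satisfies $0\le f\le(\max f)\,\mathbf 1_{A_1\times\dots\times A_d}$ for suitable finite sets $A_j\subset\mathbb R$. The difference $\Psi-S$ vanishes at $0$, and it vanishes at the product by Lemma 7. Hence $\Psi(f)=S(f)$. For the functional of Lemma 2 and $f=\mathbf 1_A$, this says that $V(A)=W(A)$. ∎

## B Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Let $v_f$ be the integrand defining $S(f)$. Axioms (A1) and (A3) are clear for $S$. Axiom (A2) follows from $v_{f\vee g}=v_f\vee v_g$ and $v_{f\wedge g}\le v_f\wedge v_g$. Axioms (A4) and (A5) follow from $S(f\otimes g)=S(f)S(g)$ and $S(\mathbf 1_{[0,t]})=1+t/w$.

(a) For each $q>0$, apply Theorem 2 to $V(A)=Q(q\mathbf 1_A)/q$.

(b) Let $q_1>\dots>q_k$ be the positive values of $f$, put $q_{k+1}=0$, and let $A_j=\{f\ge q_j\}$. Set $M=\max_jq_jW(A_j)$. By (A1) and (a), $Q(f)\ge M$.

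Applying (A2) to $f\wedge q_{j+1}$ and $q_j\mathbf 1_{A_j}$, and using (a), gives
$$Q(f\wedge q_j)-Q(f\wedge q_{j+1})\le(q_j-q_{j+1})\,W(A_j).$$
We sum over $j$. Since $q_1\le M$ and $W(A_j)\le N$,
$$Q(f)\le\int_0^{q_1}W(\{f\ge s\})\,ds\le\int_0^M\min(N,M/s)\,ds=(1+\ln N)\,M .$$
The same two bounds hold for $S$, which proves (b).

(c) The population $f$ has the same score as a single solution of quality $Q(f)$. By (A5) and (A3), we may replace each factor of $f\otimes f$ in turn by that solution. This gives $Q(f\otimes f)=Q(f)^2$. Apply (b) to $f^{\otimes n}$, with $n$ a power of two:
$$(1+n\ln N)^{-1}\le\big(Q(f)/S(f)\big)^n\le1+n\ln N .$$
Letting $n\to\infty$ gives $Q(f)=S(f)$. ∎

*Proof of Corollary 3.* The expected QD Score of a random archive satisfies (A1) and (A2). Suppose that it also satisfies (A3) and (A4), and rescale so that $w=1$. By Theorem 1(a), every finite set $A\subset\mathbb R^2$ meets $W(A)$ cells on average.

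Let $\lambda$ be the measure on open discs whose center has Lebesgue measure as its law and whose radius $R$ satisfies $\Pr(R>r)=e^{-\pi r^2}$. Then $W(A)=\lambda\{D:D\cap A\ne\emptyset\}$.

Let $A$ be a finite subset of the unit square that contains two fixed interior points $a_1,a_2$. By inclusion–exclusion over the subsets of $A$, for each nonempty $T\subset A$,
$$\Pr(\text{some cell has trace }T\text{ on }A)=\lambda\{D:D\cap A=T\}.$$
Replace each occupied cell by a disc drawn from $\lambda$ conditioned on having the same trace. The resulting discs cover each point of $A$ exactly once, and their intensity measure is at most $\lambda$.

The discs that meet the square have finite total measure. Those containing both $a_1$ and $a_2$ have measure $2-W(\{a_1,a_2\})<1$. By Markov's inequality there is a constant $K$, independent of $A$, such that with positive probability there are at most $K$ discs, all have radius at most $K$, and none contains both $a_1$ and $a_2$.

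Let $A$ increase to a dense set and pass to a subsequential limit of such families. We obtain finitely many closed discs that cover the square. Their interiors are disjoint within the square, and no interior contains both $a_1$ and $a_2$. Hence the boundary circle of one of them has an arc inside the open square. The other discs must cover this arc, but each of them meets it in at most one point. This is a contradiction. ∎
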